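# Scalable limits of utility maximization and tiered α-fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply the number of flows on every route of a network by a factor that tends to infinity. If a utility maximizing bandwidth allocation converges, then its limit is flow scalable: it depends only on the proportions of traffic on the routes. One might expect such a limit to be weighted α-fair. We show that it need not be, and we find the class that takes the place of weighted α-fairness.

On any fixed capacity polytope, with traffic on every route, we determine all flow scalable allocations that are pointwise limits of sequences of utility maximizing allocations. The utilities may depend on the route, and are assumed only to be increasing, differentiable and strictly concave. The limits are exactly the *tiered α-fair* allocations. These optimize a finite list of linear, entropic and weighted α-fair criteria in turn, with α ranging over $[-\infty,\infty]$.

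When all routes share one utility, the limits under traffic growth are of three types: α-fairness with $0<\alpha\le\infty$, maximum throughput with ties broken by entropy, and maximum throughput with ties broken by α-fairness for a negative α. For a shared utility we also give a necessary and sufficient condition for convergence on every capacity polytope.

## 1. Introduction

A congestion control protocol may remain in service while the load on a network changes by orders of magnitude. Following Kelly [6], we describe the protocol by the utility that it maximizes. As traffic grows, which rules for sharing bandwidth can it end up implementing?

Borst, Walton and Zwart [1] call an allocation *flow scalable* if it is unchanged when all flow counts are multiplied by the same factor. The weighted α-fair allocations of Mo and Walrand [7] have this property, and it is a standing assumption in fluid models such as that of Gromoll and Williams [3]. In [1], flow scalability is shown to force weighted α-fairness on connected networks with two or more links and local traffic, when marginal utilities have range $(0,\infty)$. The same is conjectured for all topologies.

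These results concern protocols that scale exactly. But a protocol that does not scale may still converge as traffic grows, and its limit is then flow scalable automatically. The limit need not maximize a utility, so [1] does not apply to it. Max-min fairness is a familiar limit of this kind. What are the others?

The utility $\log(1+x)$ already gives a different one. As traffic grows, its allocation converges to the rule that maximizes total throughput and then minimizes $\sum_r\Lambda_r^2/y_r$. Here $\Lambda_r$ is the bandwidth of route $r$ and $y_r$ is its number of flows. The second criterion is α-fairness with $\alpha=-1$. Our main theorem lists every flow scalable limit of a sequence of utility maximizing allocations. It holds on each capacity polytope separately, with no condition on the topology or on the range of the marginal utilities.

Several earlier works are related to ours. Walton [11] asks the corresponding question for insensitive, maximum stable allocations, and finds that proportional fairness is the only limit. Moulin [8] obtains priority classes from axioms, including scale invariance, for rationing a single resource. Páles and Pasteczka [10] study scaling limits of quasi-arithmetic means, which is what our problem becomes for a shared utility on one particular four-route network. Our convergence criterion is, for finite α, de Haan's extended regular variation [4].

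Our method is to extend a partial order to a total one and then classify the total orders. This strategy comes from real algebra. Its closest use is by Fritz [2], for preordered semifields, where real, tropical and infinitesimal cases arise much as they do here. The same extended line of exponents appears in the work of Mu, Pomatto, Strack and Tamuz [9]. The lexicographic nature of ordered vector spaces is classical [5]. All the proofs below are self-contained.

The paper proceeds as follows. Section 2 describes the capacity sets, and Section 3 defines utility maximization and tiered α-fairness. Section 4 defines limit allocations and derives their first-order conditions. Section 5 proves that the flow scalable limit allocations are exactly the tiered α-fair ones. For a utility shared by all routes, Section 6 finds the limits under traffic growth and under capacity growth, and Section 7 determines when the traffic limit exists.

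## 2. Network Structure

Let $\mathcal R$ be a finite set of routes. A *capacity set* is a compact convex polytope $\mathcal C\subset\mathbb R_+^{\mathcal R}$ that contains a strictly positive vector. A network with link-route incidence matrix $A$ and positive link capacities $C$ gives
$$\mathcal C=\{\Lambda\in\mathbb R_+^{\mathcal R}:A\Lambda\le C\}.$$
Multipath routing and time sharing between finitely many wireless schedules also give capacity sets.

One example will recur. The *square network* has routes $1,2,3,4$ and four links, which impose $\Lambda_i+\Lambda_j\le1$ for $i\in\{1,2\}$ and $j\in\{3,4\}$.

The vector of flow counts $y$ always lies in $(0,\infty)^{\mathcal R}$. An *allocation* is a map $y\mapsto\Lambda(y)\in\mathcal C$. Quotients and exponentials of vectors are taken componentwise, and $e_r$ is the $r$th unit vector.

## 3. Network Utility and tiered α-fairness

A *utility* is an increasing, differentiable, strictly concave function on $(0,\infty)$. Its value at $0$ is its limit there, which may be $-\infty$. Its derivative is positive, continuous and strictly decreasing. For a profile of utilities $U=(U_r:r\in\mathcal R)$, let $\Lambda^U(y)$ be the unique solution of
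$$\max\ \sum_{r\in\mathcal R}y_rU_r\Big(\frac{\Lambda_r}{y_r}\Big)\quad\text{over}\quad\Lambda\in\mathcal C.\tag{1}$$

For real α, put
$$h_\alpha(x)=\frac{x^{-\alpha}}{\alpha}\quad(\alpha\ne0),\qquad h_0(x)=-\log x.$$
Each $h_\alpha$ is strictly decreasing. Its primitive $H_\alpha$ is $x^{1-\alpha}/(\alpha(1-\alpha))$, except that $H_1(x)=\log x$ and $H_0(x)=x-x\log x$. For $\alpha>0$ this is a positive multiple of the Mo–Walrand utility. For $\alpha\le0$ it is strictly concave but not increasing.

One vector is *leximin better* than another if it is lexicographically larger after both are sorted in increasing order. We use the following elementary fact.

**(L)** If two vectors agree outside a set $S$, and the first has the larger minimum on $S$, then the first is leximin better.

**Definition 1.** A *tier* $(K,\alpha,w,c)$ consists of a possibly empty set $K\subset\mathcal R$, an exponent $\alpha\in[-\infty,\infty]$, weights $w\in(0,\infty)^K$, and a vector $c\in\mathbb R^{\mathcal R}$ that is zero unless $\alpha=0$. Given $y$, a tier with finite α ranks bandwidth vectors by
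$$c\cdot\Lambda+\sum_{r\in K}w_ry_rH_\alpha\Big(\frac{\Lambda_r}{y_r}\Big).\tag{2}$$
A tier with $\alpha=\pm\infty$ ranks them by the leximin order of $(\pm\Lambda_r/(w_ry_r):r\in K)$. A tier with $K=\emptyset$ and $\alpha=0$ is called *linear*.

**Definition 2.** Given tiers $(K_k,\alpha_k,w_k,c_k)$, $k=1,\dots,m$, put
$$V_1=\mathbb R^{\mathcal R},\qquad V_{k+1}=\{v\in V_k:\ c_k\cdot v=0,\ v_r=0\text{ for all }r\in K_k\}.$$
The tiers form a *hierarchy* if the following hold.

- **(H1)** $V_{m+1}=\{0\}$.
- **(H2)** If $\alpha_k=0$, then $\sum_{r\in K_k}w_{k,r}v_r=0$ for all $v\in V_k$.
- **(H3)** If $e_r\in V_k\setminus V_{k+1}$, then either $r\in K_k$ and $\alpha_k>0$, or $r\notin K_k$ and $c_{k,r}>0$.

Condition (H2) allows an entropy term only when the corresponding weighted throughput has already been fixed. Condition (H3) says that the first tier to involve a route is increasing in its bandwidth.

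Set $P_1=\mathcal C$, and let $P_{k+1}$ be the set of best points of $P_k$ according to tier $k$. In the sum in (2) we omit routes whose bandwidth is identically zero on $P_k$. Best points exist by compactness.

Any two best points agree on $K_k$. For finite $\alpha_k$ this is strict concavity, and otherwise it follows by applying (L) to their midpoint. They then also have the same value of $c_k\cdot\Lambda$. By induction,
$$P_k=\mathcal C\cap(\Lambda+V_k)\quad\text{for every }\Lambda\in P_k.\tag{3}$$
By (H1), $P_{m+1}$ is a single point $\Lambda^*(y)$.

**Definition 3.** An allocation $\Lambda^*$ obtained in this way from a hierarchy is *tiered α-fair*.

Two families treat all routes alike.

- For $0<\alpha\le\infty$, let $F_\alpha$ have the single tier $(\mathcal R,\alpha,\mathbf 1,0)$. This is ordinary α-fairness, and $F_\infty$ is max-min fairness.
- For $-\infty\le\alpha\le\infty$, let $E_\alpha$ have the linear tier $c=\mathbf 1$ followed by $(\mathcal R,\alpha,\mathbf 1,0)$. It maximizes throughput and uses the exponent α to break ties.

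On the square network both families allocate $(\lambda,\lambda,1-\lambda,1-\lambda)$. Optimizing over λ gives
$$\frac{\lambda}{1-\lambda}=\frac{\mathsf M_\alpha(y_1,y_2)}{\mathsf M_\alpha(y_3,y_4)},\tag{4}$$
where $\mathsf M_\alpha$ is the power mean of order α. The orders $-\infty$, $0$ and $\infty$ give the minimum, the geometric mean and the maximum.

If $\alpha\le0$, then $\lambda\to0$ as $y_2\to0$. This happens for no weighted fair allocation with exponent in $(0,\infty]$. So the rules $E_\alpha$, $\alpha\le0$, lie outside the Mo–Walrand class even on this network, where they give every route positive bandwidth.

## 4. Limit allocations and flow scalability

**Definition 4.** An allocation Λ is *flow scalable* if $\Lambda(ay)=\Lambda(y)$ for all $a>0$ and all $y$. It is a *limit allocation* if there are profiles $U^n$ with $\Lambda^{U^n}(y)\to\Lambda(y)$ for every $y$.

**Definition 5.** The *traffic limit* and the *capacity limit* of a profile $U$ are
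$$\lim_{a\to\infty}\Lambda^U(ay)\qquad\text{and}\qquad\lim_{a\to0}\Lambda^U(ay),$$
when these exist for every $y$.

The second name reflects the identity $\Lambda^U(y;b\mathcal C)=b\Lambda^U(y/b;\mathcal C)$. Both limits are flow scalable. Both are limit allocations, since $\Lambda^U(ay)$ is the allocation at $y$ for the utilities $U_r(\cdot/a)$.

We compare limit allocations with tiered ones through first-order conditions. Since routes may be starved in the limit, we evaluate these conditions at the midpoint of a segment. In every expression involving a direction $v$, routes with $v_r=0$ are ignored.

**Lemma 4.1.** *Suppose $\Lambda^{U^n}(y)\to\Lambda$. Let $\Lambda'\in\mathcal C\setminus\{\Lambda\}$, $v=\Lambda'-\Lambda$ and $x=(\Lambda+\Lambda')/(2y)$. Then*
$$\sum_rv_r(U^n_r)'(x_r)<0\quad\text{for all large }n.$$

*Proof.* Write $\Lambda^n=\Lambda^{U^n}(y)$. Consider one of the finitely many inequalities $q\cdot z\le b$ that define $\mathcal C$. If $q\cdot v\le0$, it holds at $\Lambda^n+v/2$. If $q\cdot v>0$, it is strict at $\Lambda+v/2$. Hence $\Lambda^n+v/2\in\mathcal C$ for large $n$.

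The objective (1) is concave on the segment from $\Lambda^n$ to this point, and is largest at $\Lambda^n$. Therefore
$$\sum_rv_r(U_r^n)'\Big(\frac{\Lambda_r^n+v_r/4}{y_r}\Big)\le0.$$
For large $n$, the argument is less than $x_r$ when $v_r>0$ and greater than $x_r$ when $v_r<0$. Replacing it by $x_r$ strictly decreases every term. ∎

Fix a hierarchy and a direction $v\ne0$. Let $(K,\alpha,w,c)$ be the tier whose index $k$ satisfies $v\in V_k\setminus V_{k+1}$, and let $K(v)=\{r\in K:v_r\neq0\}$. We say that this tier, and the hierarchy, *favours $v$ at $x$* in the following cases:

- α is finite and $c\cdot v+\sum_{r\in K(v)}w_rv_rh_\alpha(x_r)>0$;
- $\alpha=\infty$ and $v_r>0$ for every $r$ that minimizes $x_r/w_r$ over $K(v)$;
- $\alpha=-\infty$ and $v_r<0$ for every $r$ that maximizes $x_r/w_r$ over $K(v)$.

**Lemma 4.2.** *Let $\Lambda^*=\Lambda^*(y)$ be given by a hierarchy, and let $\Lambda\in\mathcal C\setminus\{\Lambda^*\}$. Then the hierarchy favours $v=\Lambda^*-\Lambda$ at $(\Lambda+\Lambda^*)/(2y)$.*

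*Proof.* Let $v\in V_k\setminus V_{k+1}$. By (3), the segment $\Lambda+tv$, $0\le t\le1$, lies in $P_k$ and meets $P_{k+1}$ only at $t=1$. If $\alpha_k$ is finite, then (2) is concave along the segment with its unique maximum at $t=1$. Its derivative at $t=1/2$ is therefore positive.

If $\alpha_k=\pm\infty$, consider the concave function
$$t\mapsto\min_{r\in K(v)}\frac{\pm(\Lambda_r+tv_r)}{w_ry_r}.$$
By (L) it is largest at $t=1$, so its right derivative at $1/2$ is nonnegative. That derivative is the least slope among the terms attaining the minimum. No slope is zero, so all these slopes are positive. ∎

**Lemma 4.3.** *Suppose that $\sum_rv_r(U_r^n)'(x_r)>0$ for all large $n$ whenever a given hierarchy favours $v$ at $x$. Then $\Lambda^{U^n}(y)\to\Lambda^*(y)$ for every $y$.*

*Proof.* By Lemmas 4.1 and 4.2, no subsequence can converge to a point other than $\Lambda^*(y)$. The set $\mathcal C$ is compact. ∎

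## 5. Flow scalability and tiered α-fairness

**Theorem 5.1.** *For any capacity set $\mathcal C$ and any allocation Λ, the following are equivalent.*

*i) Λ is a flow scalable limit allocation.*

*ii) Λ is tiered α-fair.*

The difficulty in proving ii) is that one capacity set reveals only some comparisons between marginal utilities, and these may not satisfy any useful functional equation. We therefore treat the marginal utilities as formal symbols. The revealed comparisons form a scale invariant partial order, which we extend to a scale invariant total order. This recovers a form of the iso-elasticity of [1], although the marginal utilities are no longer real numbers. The hierarchy is then read off from the order.

Let $M$ be the real vector space with basis $[r,u]$, for $r\in\mathcal R$ and $u\in\mathbb R$. The symbol $[r,u]$ stands for the marginal utility of route $r$ at rate $e^u$. Define linear maps by $T^s[r,u]=[r,u+s]$, and write $T=T^1$.

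Let $\mathcal P$ be the set of nonempty finite sums $\sum_i\lambda_iT^{s_i}$ with all $\lambda_i>0$. By a *cone* we mean a set $N\subset M\setminus\{0\}$ that is closed under addition and under every $p\in\mathcal P$. It is *total* if it contains $z$ or $-z$ for every $z\ne0$. A total cone is the set of positive elements of a total order on $M$ that is preserved by every $T^s$.

**Lemma 5.2.** *a) If $N$ is a cone, $z\ne0$, and $-pz\notin N$ for all $p\in\mathcal P$, then $N\cup\mathcal Pz\cup(N+\mathcal Pz)$ is a cone.*

*b) Every cone is contained in a total cone.*

*Proof.* We have $pz\ne0$ for $p\in\mathcal P$. To see this, fix a route $r$ occurring in $z$, the largest $u$ for which $[r,u]$ occurs in $z$, and the largest shift $s$ in $p$. The coefficient of $[r,u+s]$ in $pz$ is nonzero. Part a) follows.

For b), Zorn's lemma gives a maximal cone $N^*$ containing the given one. Suppose that $z\neq0$ and that $N^*$ contains neither $z$ nor $-z$. By a) and maximality, $-pz\in N^*$ and $p'z\in N^*$ for some $p,p'\in\mathcal P$. These operators commute, so $0=p'(-pz)+p(p'z)\in N^*$. This is a contradiction. ∎

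**Proposition 5.3.** *Let $(T^s)_{s\in\mathbb R}$ be a one-parameter group of order preserving linear maps of a totally ordered real vector space. Suppose that elements $[r,u]$ of this space are positive, are strictly decreasing in $u$, and satisfy $T^s[r,u]=[r,u+s]$. Put*
$$G(u,v)=\sum_rv_r[r,u_r].$$
*Then there is a hierarchy such that $G(u,v)>0$ whenever the hierarchy favours $v$ at $e^u$.*

*Proof.* We first recall some facts about totally ordered vector spaces. For $b>0$, write $z\ll b$ if $|z|<\varepsilon b$ for all real $\varepsilon>0$. A subspace is *convex* if, with $z$, it contains every $z'$ such that $|z'|\le|z|$. Any two convex subspaces are nested. If $b>0$ lies outside a convex subspace, then every element of that subspace is $\ll b$.

Let $O(b)$ be the convex subspace of elements bounded in absolute value by a real multiple of $b$, and let
$$(z:b)=\sup\{\lambda\in\mathbb R:\lambda b<z\}\in[-\infty,\infty].$$
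On $O(b)$ this ratio is a real, nondecreasing, linear functional, and $z-(z:b)b\ll b$. In particular, $(z:b)>0$ implies $z>0$.

*Step 1: each route has an exponent.* For an interval $I=(s,t)$ with $s<t$, put
$$\mu_r(I)=[r,s]-[r,t]>0.$$
Divide the line into cells of length $1/n$. By invariance, the ratio $\rho_n\in[0,\infty]$ of the mass of a cell to that of its predecessor is the same for all cells.

If $0<\rho_n<\infty$, summing over cells gives $\rho_1=\rho_n^n$. If $\rho_n=0$, every cell is negligible beside every earlier cell, so $\rho_1=0$. Likewise $\rho_n=\infty$ gives $\rho_1=\infty$. Thus $\rho_n=e^{-\alpha_r/n}$ for a single $\alpha_r\in[-\infty,\infty]$. Approximating intervals from inside and outside by unions of cells gives
$$
\begin{aligned}
&(\mu_r(s,t):\mu_r(0,1))=\frac{\int_s^te^{-\alpha_ru}\,du}{\int_0^1e^{-\alpha_ru}\,du}&&\text{if }\alpha_r\text{ is finite},\\
&\mu_r(s',t')\ll\mu_r(s,t)\ \text{ whenever }s'>s&&\text{if }\alpha_r=\infty,\\
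&\mu_r(s',t')\ll\mu_r(s,t)\ \text{ whenever }t'<t&&\text{if }\alpha_r=-\infty.
\end{aligned}\tag{5}
$$

*Step 2: routes are ranked.* Let $W_r=\bigcup_IO(\mu_r(I))$. This is a convex subspace invariant under all $T^s$. Any interval is covered by finitely many translates of any other. So an invariant convex subspace that contains one $\mu_r(I)$ contains all of $W_r$. In particular, if $W_{r'}\subsetneq W_r$, then every element of $W_{r'}$ is $\ll\mu_r(I)$ for every $I$.

*Step 3: one tier.* Let $V\ne\{0\}$ be a subspace of $\mathbb R^{\mathcal R}$, playing the role of $V_k$. We construct a tier that satisfies (H2), makes $V_{k+1}$ a proper subspace of $V$, and favours $v\in V$ at $e^u$ only if $G(u,v)>0$.

Let $S$ be the set of routes on which some vector of $V$ is nonzero. Let $W$ be the largest of the spaces $W_r$, $r\in S$, and put $K=\{r\in S:W_r=W\}$. Fix $r_0\in K$, and write $\alpha=\alpha_{r_0}$ and $d=\mu_{r_0}(0,1)$. Observe that
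$$G(u,v)-G(0,v)\in W\qquad(v\in V).$$

*Case 1: $G(0,v)\notin W$ for some $v\in V$.* Let $b$ be the largest value of $|G(0,v)|$ on a basis of $V$. Then $b\notin W$, and $v\mapsto(G(0,v):b)$ is a nonzero linear functional on $V$. Write it as $c\cdot v$. Since elements of $W$ are $\ll b$, we have $(G(u,v):b)=c\cdot v$ for all $u$. The linear tier with vector $c$ has the required properties.

In the remaining cases, $G(u,v)\in W$ for all $u$ and all $v\in V$.

*Case 2: α is finite.* By (5), $W=O(d)$, and the functional $\theta(z)=(z:d)$ satisfies
$$\theta(T^sz)=e^{-\alpha s}\theta(z)\qquad(z\in W).\tag{6}$$
Its kernel is a proper invariant convex subspace of $W$. By Step 2, $\theta(\mu_r(I))$ is positive for $r\in K$ and zero for $r\in S\setminus K$. For $r\in K$, (6) gives $\alpha_r=\alpha$. Then (5) gives a weight $w_r>0$ with
$$\theta(\mu_r(s,t))=w_r\big(h_\alpha(e^s)-h_\alpha(e^t)\big).$$
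Consequently,
$$\theta(G(u,v))=c\cdot v+\sum_{r\in K}w_rv_rh_\alpha(e^{u_r})\qquad(v\in V),\tag{7}$$
where $c$ represents the linear functional $\theta(G(0,v))-h_\alpha(1)\sum_{r\in K}w_rv_r$ on $V$.

Replace $u$ by $u+s\mathbf 1$ in (7) and compare with (6). If $\alpha\ne0$, we find that $c\cdot v=0$ on $V$, so we may take $c=0$. If $\alpha=0$, we find that $\sum_{r\in K}w_rv_r=0$ on $V$, which is (H2). By (7), the tier $(K,\alpha,w,c)$ has the required properties.

*Case 3: $\alpha=\infty$.* By (5), the spaces $O(T^sd)$ strictly decrease with $s$, and their union is $W$. For $z\in W$ define
$$\nu(z)=\sup\{s:z\in O(T^sd)\}\in(-\infty,\infty].$$
Then $\nu(T^sz)=\nu(z)+s$, and $\nu(z')>\nu(z)$ implies $z'\ll|z|$.

The set $\{\nu=\infty\}$ is a proper invariant convex subspace of $W$. By Step 2, $\nu(\mu_r(I))$ is finite for $r\in K$ and infinite for $r\in S\setminus K$. For $r\in K$ it follows that $T\mu_r(0,1)\ll\mu_r(0,1)$, so $\alpha_r=\infty$. By (5), $\nu(\mu_r(s,t))$ does not depend on $t$. We can therefore define $w_r>0$ by
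$$\nu(\mu_r(s,t))=s-\log w_r.$$

Suppose that the tier $(K,\infty,w,0)$ favours $v\in V$ at $e^u$. Let $\ell$ be the minimum of $u_r-\log w_r$ over $K(v)$. Choose $s>0$ so large that $\nu(T^sG(u,v))>\ell$, and write
$$G(u,v)=\sum_rv_r\,\mu_r(u_r,u_r+s)+T^sG(u,v).$$
At least one term on the right has $\nu=\ell$, and all such terms are positive. Every other term has $\nu>\ell$ and is negligible beside them. Hence $G(u,v)>0$.

*Case 4: $\alpha=-\infty$.* Replace $[r,u]$ by $-[r,-u]$ and $T^s$ by $T^{-s}$. This leaves each $W_r$ unchanged and reverses the sign of each exponent. It preserves all hypotheses except the positivity of $[r,u]$, which we have not yet used. The new value of $G(-u,-v)$ is the old value of $G(u,v)$. If Case 3 now gives weights $w$, then $(K,-\infty,1/w,0)$ is the required tier.

*Step 4: the hierarchy.* Apply Step 3 repeatedly, starting from $V_1=\mathbb R^{\mathcal R}$. The dimension falls each time, so we obtain a finite list satisfying (H1) and (H2).

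To check (H3), let $e_r\in V_k\setminus V_{k+1}$. Since $G(u,-e_r)<0$, tier $k$ never favours $-e_r$. If $r\in K_k$, this excludes $\alpha_k<0$, while (H2) excludes $\alpha_k=0$. If $r\notin K_k$, then $c_{k,r}$ is nonzero and so must be positive. ∎

*Proof of Theorem 5.1.* Suppose that i) holds, with $\Lambda^{U^n}\to\Lambda$. Define linear functionals on $M$ by $f^n([r,u])=(U^n_r)'(e^u)$, and let
$$N=\{z\in M:\ \text{for each }s\in\mathbb R,\ f^n(T^sz)>0\text{ for all large }n\}.$$
This is a cone. It contains $[r,u]$, and it contains $[r,u]-[r,u']$ whenever $u<u'$. Extend it to a total cone by Lemma 5.2. Proposition 5.3 gives a hierarchy, with allocation $\Lambda^*$.

Suppose that $v=\Lambda^*(y)-\Lambda(y)$ is nonzero for some $y$. On the support of $v$, define $u$ by $e^u=(\Lambda(y)+\Lambda^*(y))/(2y)$. Lemma 4.2 and Proposition 5.3 give $G(u,v)>0$.

On the other hand, $\Lambda(e^{-s}y)=\Lambda(y)$ for every $s$. Lemma 4.1, applied at $e^{-s}y$, gives $f^n(T^sG(u,v))<0$ for large $n$. Thus $-G(u,v)\in N$, a contradiction. This proves $\Lambda=\Lambda^*$.

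Conversely, suppose that ii) holds, and replace $y$ by $ay$. The ranking of a tier with $\alpha_k\ne0$ is unchanged. For $\alpha_k=0$, the objective (2) gains the term $(\log a)\sum_{r\in K_k}w_{k,r}\Lambda_r$, which is constant on $P_k$ by (H2) and (3). So Λ is flow scalable.

It remains to approximate Λ. Define
$$
\phi^n_{k,r}(x)=\begin{cases}
c_{k,r}&r\notin K_k,\\
c_{k,r}+w_{k,r}h_{\alpha_k}(x)&r\in K_k,\ \alpha_k\text{ finite},\\
(x/w_{k,r})^{-n}&r\in K_k,\ \alpha_k=\infty,\\
-(x/w_{k,r})^{n}&r\in K_k,\ \alpha_k=-\infty,
\end{cases}
$$
and
$$\phi^n_r(x)=\sum_{k=1}^me^{-kn^2}\phi^n_{k,r}(x)+\frac{e^{-(m+1)n^2}}{x}.$$
Each $\phi_r^n$ is continuous and strictly decreasing.

Suppose that the hierarchy favours $v\in V_k\setminus V_{k+1}$ at $x$. The sum $\sum_rv_r\phi^n_{j,r}(x_r)$ vanishes for $j<k$. For some constant $B$ and all large $n$, it is at least $e^{-Bn}$ for $j=k$, and at most $e^{Bn}$ in absolute value for $j>k$. Hence
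$$\sum_rv_r\phi_r^n(x_r)>0\quad\text{for all large }n.\tag{8}$$

By (H3), each $e_r$ is favoured at every $x$. So (8) lets us choose $X_n\to\infty$ with $\phi_r^n(X_n)>0$ for all $r$ and all large $n$. Let $U^n_r$ have derivative $\phi_r^n(x)$ for $x\le X_n$, and $\phi_r^n(X_n)X_n/x$ for $x>X_n$. These functions are utilities. By (8) and Lemma 4.3, $\Lambda^{U^n}\to\Lambda$. ∎

**Corollary 5.4.** *On any capacity set, the traffic limit and the capacity limit of a profile are tiered α-fair whenever they exist. If $\Lambda^U$ is itself flow scalable, then it is tiered α-fair.*

**Remark 1.** The last assertion is a version of the conjecture in [1], with a weaker conclusion and no assumption on the range of $U_r'$. In this generality tiers are needed. On a single link, two utilities with $U_1'>1>U_2'$ give strict priority to route 1, and this is flow scalable.

**Remark 2.** By Lemma 4.3, the profile $U_r'(x)=w_rx^{-\alpha_r}$ has a traffic limit with one tier for each distinct exponent, in decreasing order. We do not determine exactly which hierarchies are traffic limits of a fixed route-dependent profile. The next section does so for a shared utility.

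## 6. Traffic and capacity limits with a shared utility

In this section and the next, all routes have the same utility, which we also denote by $U$.

**Theorem 6.1.** *Fix any capacity set.*

*i) The flow scalable limits of sequences of shared utilities are exactly $F_\alpha$ for $0<\alpha\le\infty$ and $E_\alpha$ for $-\infty\le\alpha\le\infty$.*

*ii) The traffic limits of shared utilities are exactly $F_\alpha$ for $0<\alpha\le\infty$ and $E_\alpha$ for $-\infty\le\alpha\le0$.*

*iii) The capacity limits of shared utilities are exactly $F_\alpha$ for $0<\alpha\le\infty$ and $E_\alpha$ for $0\le\alpha\le\infty$.*

We need one estimate.

**Lemma 6.2.** *Let $g:\mathbb R\to(0,\infty)$ be continuous and strictly decreasing, and put $\delta(s)=g(s)-g(s+1)$. If $0<\rho<1$ and $\delta(s+1)\le\rho\delta(s)$ for all $s\le s_0$, then*
$$\limsup_{s\to-\infty}\frac{g(s)}{\delta(s)}\le\frac1{1-\rho}.$$

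*Proof.* For $s\le s_0$, choose the integer $k$ with $s+k\in(s_0,s_0+1]$. Then
$$g(s)=\sum_{j=0}^{k-1}\delta(s+j)+g(s+k)\le\frac{\delta(s)}{1-\rho}+g(s_0).$$
Also $\delta(s)\ge\rho^{-k}\min_{[s_0,s_0+1]}\delta$, which tends to infinity as $s\to-\infty$. ∎

*Proof of Theorem 6.1.* We first show that no other limits occur. Repeat the proof of Theorem 5.1 in the space with basis $[u]$, $u\in\mathbb R$, setting $[r,u]=[u]$ for all $r$. All routes now have the same space $W$ and the same exponent α, given by
$$e^{-\alpha}=(Td:d),\qquad d=[0]-[1].$$
The weights in any tier are equal, and $G(0,v)=(\sum_rv_r)[0]$.

If $[0]\in W$, the first tier contains every route. Then (H3) gives $\alpha>0$, and the allocation is $F_\alpha$. If $[0]\notin W$, the first tier is linear with $c=\mathbf 1$. Since $G(0,v)=0$ on $V_2$, the second tier can be taken with $c=0$, and the allocation is $E_\alpha$. This proves necessity in i).

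For a traffic limit, define $f([u])=U'(e^u)$ and use the cone
$$N=\{z:f(T^sz)>0\text{ for all sufficiently negative }s\}.$$
Lemma 4.1 applies along every sequence $a_n\to\infty$, so $N$ contains the elements $-G(u,v)$ used in the proof of Theorem 5.1. Thus *every* total extension of $N$ identifies the limit as some $F_\alpha$ or $E_\alpha$. We choose the extension. For $\varepsilon>0$, put $z_\varepsilon=(1+\varepsilon)Td-d$.

Suppose first that $-pz_\varepsilon\in N$ for some $\varepsilon>0$ and $p\in\mathcal P$. Then Lemma 6.2 applies to $g(s)=f(T^sp[0])$ with $\rho=1/(1+\varepsilon)$. It gives a constant $B$ with $p(Bd-[0])\in N$. In any total extension we then have $[0]<Bd$. So $[0]\in W$, and the limit is some $F_\alpha$.

Otherwise, by Lemma 5.2a), $N$ and $z_\varepsilon$ generate a cone $N_\varepsilon$ for each ε. These cones increase as ε decreases, because
$$z_{\varepsilon'}=z_\varepsilon+(\varepsilon'-\varepsilon)Td.$$
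Their union is a cone. In a total extension of it, $(Td:d)\ge1$. Hence $\alpha\le0$, and the limit is $E_\alpha$.

For a capacity limit, define $N$ using all sufficiently large $s$, and put $z_\varepsilon=(1+\varepsilon)d-Td$. If $-pz_\varepsilon\in N$, then the decrements of the positive function $f(T^sp[0])$ grow geometrically as $s\to\infty$, which is impossible. So we may adjoin every $z_\varepsilon$ as before. This gives $(Td:d)\le1$, and hence $\alpha\ge0$.

Finally, every listed limit occurs. The table gives suitable marginal utilities. Each is extended to be positive, continuous and strictly decreasing on $(0,\infty)$.

| Limit | Traffic: $U'(x)$ near $0$ | Capacity: $U'(x)$ near $\infty$ |
|---|---|---|
| $F_\alpha$, $0<\alpha<\infty$ | $x^{-\alpha}$ | $x^{-\alpha}$ |
| $F_\infty$ | $e^{1/x}$ | $e^{-x}$ |
| $E_0$ | $-\log x$ | $1/\log x$ |
| $E_\alpha$, α finite and nonzero | $1-x^{-\alpha}$, for $\alpha<0$ | $1+x^{-\alpha}$, for $\alpha>0$ |
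| $E_\alpha$, α infinite | $1-e^{-1/x}$, for $\alpha=-\infty$ | $1+e^{-x}$, for $\alpha=\infty$ |

By Lemma 4.3, it suffices to check that $\sum_rv_rU'(tx_r)$ is eventually positive, as $t\to0$ or $t\to\infty$, whenever $v$ is favoured at $x$. For the first two rows this is immediate.

In the other rows $U'(tx)/U'(t)\to1$, which deals with $\sum_rv_r>0$. If $\sum_rv_r=0$, the terms independent of $x_r$ cancel, and the leading remaining term has the sign prescribed by the second tier. For the entry $1/\log x$, use
$$\frac1{\log tx}=\frac1{\log t}-\frac{\log x+o(1)}{(\log t)^2}.\qquad∎$$

## 7. Convergence and regular variation

We now determine which shared utilities have a traffic limit. The square network decides this for all capacity sets at once.

**Theorem 7.1.** *For a utility $U$ shared by all routes, the following are equivalent.*

*i) The traffic limit exists on every capacity set.*

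*ii) The traffic limit exists on the square network.*

*iii) There is an $\alpha\in[-\infty,\infty]$ such that, for every $x>1$,*
$$\lim_{t\downarrow0}\frac{U'(tx)-U'(tx^2)}{U'(t)-U'(tx)}=x^{-\alpha}.\tag{9}$$

*When these hold, the limit is $F_\alpha$ if $\alpha>0$ and $E_\alpha$ if $\alpha\le0$.*

*Proof.* Write $g(s)=U'(e^s)$, $\mu(s,s')=g(s)-g(s')$ and $\delta(s)=\mu(s,s+1)$. Clearly i) implies ii).

*ii) implies iii).* By Theorem 6.1, the limit satisfies (4) for some α. Take $y=(1/x_1,1/x_2,1/\xi,1/\xi)$. The vector $\Lambda^U(y/(2t))$ has the form $(\lambda_t,\lambda_t,1-\lambda_t,1-\lambda_t)$. By concavity, $\lambda_t-1/2$ has the sign of
$$U'(tx_1)+U'(tx_2)-2U'(t\xi).\tag{10}$$
By (4), if $\xi\ne\mathsf M_{-\alpha}(x_1,x_2)$, then (10) has the sign of $\xi-\mathsf M_{-\alpha}(x_1,x_2)$ for all small $t$.

Suppose that α is finite. The conclusion is then a known fact about quasi-arithmetic means, see [10], and we include a proof. On the open interval $J=h_\alpha((0,\infty))$, define increasing functions $\psi_t$ by
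$$\psi_t(h_\alpha(x))=\frac{U'(tx)-U'(te)}{U'(t)-U'(te)}.$$
The sign of (10) shows that, for fixed points of $J$ with $\eta'<(\eta_1+\eta_2)/2<\eta''$ and for small $t$,
$$2\psi_t(\eta')<\psi_t(\eta_1)+\psi_t(\eta_2)<2\psi_t(\eta'').\tag{11}$$
By Helly's selection theorem, every sequence $t\to0$ has a subsequence along which $\psi_t$ converges pointwise to a nondecreasing function $\psi:J\to[-\infty,\infty]$.

The function ψ is finite between $h_\alpha(e)$ and $h_\alpha(1)$, where it takes the values $0$ and $1$. If $\eta_1$ and $(\eta_1+\eta_2)/2$ are interior to the interval on which ψ is finite, then (11) makes $\psi(\eta_2)$ finite. So that interval is all of $J$.

Given $\eta_1$, choose $\eta_2$ so that ψ is continuous at their midpoint. Applying (11) on either side of $\eta_1$ shows that ψ has no jump there. Thus ψ is continuous, and (11) gives Jensen's equation. Hence ψ is affine, and its two known values determine it. It follows that the quotient in (9) tends to
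$$\frac{h_\alpha(x)-h_\alpha(x^2)}{h_\alpha(1)-h_\alpha(x)}=x^{-\alpha}.$$

Suppose that $\alpha=\infty$. For fixed $0<\eta<b$ and sufficiently negative $s$, the sign of (10) gives
$$\mu(s+\eta,s+b)<\tfrac12\mu(s,s+b).$$
Fix $\ell>0$ and apply this $k$ times, moving the left endpoint by $\ell/k$ each time. Eventually $\mu(s+\ell,s+2\ell)<2^{-k}\mu(s,s+2\ell)$. Since $k$ is arbitrary, (9) follows.

If $\alpha=-\infty$, the sign of (10) gives $\mu(s,s+\eta)<\frac12\mu(s,s+b)$. Moving the right endpoint in the same way gives $\mu(s,s+\ell)<2^{-k}\mu(s,s+2\ell)$ eventually, and (9) follows again.

*iii) implies i).* All limits below are taken as $s\to-\infty$. By (9), the ratio of the masses of successive cells of length $1/n$ tends to $e^{-\alpha/n}$. Summing over cells as in Step 1 of Proposition 5.3 gives (5) for intervals translated by $s$, with ratios read as limits and $\ll$ read as $o(\cdot)$. For finite α this says that
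$$g(s+u)=g(s)+\kappa\,\delta(s)\big(h_\alpha(e^u)-h_\alpha(1)+o(1)\big),\qquad\kappa^{-1}=\int_0^1e^{-\alpha t}\,dt.\tag{12}$$

For every $k$ we have $g(s)\ge\sum_{j=0}^{k}\delta(s+j)$. This lower bound, together with Lemma 6.2 when $\alpha>0$, gives
$$\frac{g(s)}{\delta(s)}\longrightarrow\begin{cases}(1-e^{-\alpha})^{-1}&\alpha>0,\\ \infty&\alpha\le0.\end{cases}\tag{13}$$
By Lemma 4.3, it remains to show that $\sum_rv_rg(s+u_r)$ is eventually positive whenever the hierarchy of the claimed limit favours $v$ at $e^u$.

If $0<\alpha<\infty$, then (12) and (13) give $g(s+u)/\delta(s)\to\kappa h_\alpha(e^u)$, which suffices.

If $\alpha=\infty$, then (13) gives $g(s+1)=o(g(s))$. For $0<u<1$, (5) now gives
$$g(s+u)=\mu(s+u,s+1)+g(s+1)=o(g(s)).$$
By monotonicity the same holds for all $u>0$. So the terms with the least $u_r$ dominate the sum, and they are positive.

If $\alpha\le0$, then (13) gives $g(s+u)/g(s)\to1$ for every $u$. This deals with $\sum_rv_r>0$. If $\sum_rv_r=0$ and α is finite, the conclusion follows from (12). If $\sum_rv_r=0$ and $\alpha=-\infty$, choose $u_0<\min_ru_r$ and write
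$$\sum_rv_rg(s+u_r)=-\sum_rv_r\,\mu(s+u_0,s+u_r).$$
By (5) the terms with the greatest $u_r$ dominate. They have $v_r<0$, so the sum is eventually positive. ∎

**Corollary 7.2.** *If a shared utility is twice continuously differentiable on $[0,\infty)$ and $U''(0)<0$, then its traffic limit on every capacity set is $E_{-1}$.*

*Proof.* The quotient in (9) tends to $(x^2-x)/(x-1)=x$. ∎

This covers $\log(1+x)$ and $1-e^{-x}$. In the same way, (9) shows that $\arctan x$ has traffic limit $E_{-2}$.

**Remark 3.** For finite α, (12) says that $t\mapsto U'(1/t)$ is of extended regular variation with index α. If $X$ is uniform on $(0,1)$, this is the condition for $U'(X)$ to lie in the maximum domain of attraction of the extreme value law with index α; see [4, Chapter 1]. Thus Mo–Walrand fairness corresponds to the Fréchet laws, the entropic rule $E_0$ to the Gumbel law, and the rules with negative α to the Weibull laws.
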